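# Compositions of Subgradient Projectors of Convex Functions: Universality and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bauschke, Wang, Wang and Xu showed that a composition of subgradient projectors of convex functions need not be such a projector. We show how far this failure goes. Let $n\ge2$ and $0<c<1$. Every mapping $F:\mathbb R^n\to\mathbb R^n$ with $\|Fx\|\le c\|x\|$, measurable or not, is a composition of $m(n,c)$ subgradient projectors of convex functions that are nonpositive at the origin, for suitable selections of subgradients. Necessarily $m(n,c)\ge\pi^2/(2\ln(1/c))$, and the statement fails for $c=1$ and for $n=1$. When no common fixed point is required, five factors represent every bounded mapping on a bounded subset of $\mathbb R^n$, $n\ge 2$. In the plane, four do not.

**2020 Mathematics Subject Classification:** Primary 47H09; Secondary 26B25, 26B40, 49J52, 90C25.

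**Keywords:** Composition, convex function, cutter, cyclic subgradient projections, factorization, quasi-nonexpansive mapping, subgradient projector.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex with $\operatorname{lev}_0f:=\{f\le0\}\neq\varnothing$, and let $s$ be a selection of $\partial f$. The subgradient projector
$$G_{f,s}(x):=\begin{cases}x-\dfrac{f(x)}{\|s(x)\|^2}\,s(x)&\text{if }f(x)>0,\\ x&\text{otherwise}\end{cases}$$
goes back to Polyak [13]; see [4, 6, 12] for its properties. One sweep of the cyclic method of Censor and Lent [7] is a composition of such operators.

A single subgradient projector is rigid. Bauschke, Wang, Wang and Xu proved that a symmetric linear one is a convex combination of the identity and an orthogonal projector [5, Theorem 9.6]. They deduced that the class is not closed under composition [5, Theorem 10.5]. This raises the question of which mappings the compositions are.

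Write $\mathcal S$ for the set of all $G_{f,s}$ as above, and $\mathcal S_0$ for the subset with $f(0)\le0$. Let $\mathcal S^m$ and $\mathcal S_0^m$ be the sets of $m$-fold compositions. They increase with $m$, because $\operatorname{Id}\in\mathcal S_0$. Each $G\in\mathcal S$ is a cutter [5, Fact 5.12]:
$$\langle x-Gx,\,z-Gx\rangle\le0\qquad(x\in\mathbb R^n,\ z\in\operatorname{lev}_0f).\tag{1}$$
Hence every $F\in\mathcal S_0^m$ satisfies $\|Fx\|\le\|x\|$. For $n\ge2$, we prove that this necessary condition is almost sufficient, and we give bounds on the number of factors.

* For $0<c<1$ there is $m=m(n,c)$ such that $\mathcal S_0^m$ contains **every** mapping with $\|Fx\|\le c\|x\|$ on $\mathbb R^n$ (Theorem 4.5).
* One must have $m(n,c)\ge\pi^2/(2\ln(1/c))$, and $c=1$ is impossible (Proposition 4.7).
* Every bounded mapping on a bounded set is the restriction of a member of $\mathcal S^5$ (Theorem 3.2).
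* When $n=2$, five cannot be lowered to four (Theorem 5.7).

In particular, any dynamical system that contracts the norm by a fixed factor is the sweep of the cyclic method for some consistent convex feasibility problem. Compositions of metric projectors onto convex sets, by contrast, are nonexpansive.

Apart from [5], the closest results we know concern other classes of factors. Ballantine [3] wrote every real matrix with positive determinant as a product of five positive definite matrices. Abdelgalil and Georgiou [1] factor diffeomorphisms isotopic to the identity into optimal transport maps. Those factors are not subject to (1), and the mappings being factored are smooth and invertible.

Section 2 provides the building blocks. Section 3 treats bounded sets, Section 4 the whole space, and Section 5 the lower bound in the plane.

We write $\mathbf B(x,r)$ for the closed ball, $J(x):=x/\|x\|^2$ for the inversion, and
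$$H(a,b):=\{z\mid\langle a-b,z-b\rangle\le0\}.$$
As in [5], $\mathcal G_f(x)$ is the set of values $G_{f,s}(x)$ over all selections $s$. When $f(x)>0$ we have
$$s(x)/f(x)=J\big(x-G_{f,s}(x)\big).\tag{2}$$
We say that a convex function $f$ *steers $a$ to $b$* if $a\ne b$, $f(a)>0$ and $f(a)J(a-b)\in\partial f(a)$. If $\operatorname{lev}_0f\ne\varnothing$, this implies $b\in\mathcal G_f(a)$. The classes $\mathcal S$ and $\mathcal S_0$ are invariant under conjugation by dilations, and $\mathcal S$ also under conjugation by translations [5, Section 3].

## 2 Building subgradient projectors

Our first tool is the usual supremum of affine functions; cf. [14, Theorem 24.8].

**Lemma 2.1** *Let $(a_x,b_x)_{x\in D}$ be a nonempty bounded family of pairs with $a_x\ne b_x$, and let $0<c_x\le L$. Put*
$$\ell_x(z):=c_x\frac{\langle a_x-b_x,\,z-b_x\rangle}{\|a_x-b_x\|},$$
*and suppose that*
$$\ell_{x'}(a_x)\le\ell_x(a_x)\qquad(x,x'\in D).\tag{3}$$
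*Then $f:=\sup_x\ell_x$ is convex and $L$-Lipschitz, and it steers each $a_x$ to $b_x$. Moreover, $f(a_x)=c_x\|a_x-b_x\|$ and $\operatorname{lev}_0f=\bigcap_xH(a_x,b_x)$.*

*Proof.* By (3), $f(a_x)=\ell_x(a_x)$. So $\nabla\ell_x=f(a_x)J(a_x-b_x)$ is a subgradient at $a_x$. The rest is immediate. ■

The next lemma extends the integral construction of [5, Corollary 8.4] to discontinuous mappings.

**Lemma 2.2 (ridge mappings)** *Let $h:\mathbb R\to\mathbb R$ be nondecreasing with $h(0)=0$. Suppose that $\sup_{t\in K}h(t)/t<1$ for every compact $K\subseteq\mathbb R\setminus\{0\}$. If $\|v\|=1$, then*
$$x\mapsto x-\big(\langle x,v\rangle-h(\langle x,v\rangle)\big)v$$
*belongs to $\mathcal S_0$.*

*Proof.* For $t>0$ put
$$\phi(t):=\exp\int_1^t\frac{d\tau}{\tau-h(\tau)},\qquad\sigma(t):=\frac{\phi(t)}{t-h(t)}.$$
Then $\phi$ is locally Lipschitz and $\phi'=\sigma$ almost everywhere. Also $\phi(t)\le t$ for $t\le1$. For $0<t<t'$, monotonicity of $h$ gives
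$$\frac{\phi(t')}{\phi(t)}\ge\exp\int_t^{t'}\frac{d\tau}{\tau-h(t)}=\frac{t'-h(t)}{t-h(t)}\ge\frac{t'-h(t')}{t-h(t)}.$$
So $\sigma$ is nondecreasing, $\phi$ is convex, and $\sigma(t)\in\partial\phi(t)$. Proceed symmetrically for $t<0$ and set $\phi(0):=0$. The convex function $f:=\phi(\langle\cdot,v\rangle)$ gives the required operator. ■

The third tool stores a bounded set injectively in a very thin Cantor set. Property (iii) below is the Kantorovich optimality condition for the cost $-\ln\|x-p\|$; cf. [9]. Its symmetry will let us both encode and decode in one step.

**Lemma 2.3 (coding)** *Let $A\subseteq\mathbb R^n$ be nonempty and bounded with $0\notin\overline A$. Let $\|e\|=1$ and $\varepsilon>0$. There exist $P:A\to\mathbf B(0,\varepsilon)$, $\theta:A\to[0,1]$ and bounded functions $\alpha,\beta:A\to\mathbb R$ such that:*

(i) *$x\mapsto\langle P(x),e\rangle$ is injective;*

(ii) *$\|P(x)-P(x')\|\le\varepsilon|\theta(x)-\theta(x')|^2$ for all $x,x'\in A$;*

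(iii) *$\ln\|x-P(x')\|\le\alpha(x)+\beta(x')$ for all $x,x'\in A$, with equality when $x=x'$.*

*Proof.* We may assume that $\|x\|\ge2\varepsilon$ on $A$. Let $(v_k,t_k)_{k\ge1}$ be dense in $\{\|v\|=1\}\times\mathbb R$, with $\langle v_k,e\rangle\ne0$. Choose $a_k>0$ decreasing so fast that
$$a_k(1+|t_k|)\le\tfrac\varepsilon2\,9^{-k},\qquad\sum_{j>k}a_j<a_k|\langle v_k,e\rangle|.$$
For $\omega$ in the compact space of binary sequences, set
$$p(\omega):=\sum_k\omega_ka_kv_k,\qquad b(\omega):=\sum_k\omega_ka_kt_k,\qquad\vartheta(\omega):=\sum_k2\omega_k3^{-k}.$$
Then $\|p(\omega)\|\le\varepsilon$. If $\omega$ and $\omega'$ first differ at the index $k$, then
$$\langle p(\omega)-p(\omega'),e\rangle\ne0,\qquad\|p(\omega)-p(\omega')\|\le\varepsilon9^{-k}\le\varepsilon|\vartheta(\omega)-\vartheta(\omega')|^2.$$
For $x\in A$, let $\omega(x)$ maximize the continuous function $\omega\mapsto\ln\|x-p(\omega)\|-b(\omega)$, and let $\alpha(x)$ be the maximum. Let $P(x),\beta(x),\theta(x)$ be the values of $p,b,\vartheta$ at $\omega(x)$. It remains only to show that $x\mapsto\omega(x)$ is injective.

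Let $\omega=\omega(x)$ and $w:=J(p(\omega)-x)$. The function $p\mapsto\ln\|x-p\|$ has gradient $w$ at $p(\omega)$, and its Hessian has norm at most $\varepsilon^{-2}$ on $\mathbf B(0,\varepsilon)$. Changing the $k$th digit of $\omega$ cannot increase the maximized function. Therefore
$$(1-2\omega_k)\big(\langle w,v_k\rangle-t_k\big)\le\frac{a_k}{2\varepsilon^2}\qquad(k\ge1).\tag{4}$$
Suppose that $\omega(x')=\omega$ for some $x'\ne x$. Then (4) also holds for $w':=J(p(\omega)-x')\ne w$. Choose a unit vector $v$ and $t\in\mathbb R$ with $\langle w,v\rangle>t>\langle w',v\rangle$. Along a subsequence with $(v_k,t_k)\to(v,t)$, the larger of the two left-hand sides in (4) eventually exceeds a positive constant. This contradicts $a_k\to0$. ■

## 3 Five factors suffice on bounded sets

From now on $n\ge2$, unless stated otherwise. The five steps do the following:

1. encode $x$;
2. project the code onto a line;
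3. leave the line perpendicularly, to reach a ray labeled by $F(x)$;
4. descend along that ray to the code of $F(x)$;
5. decode.

Fix orthonormal vectors $u,e$ and put $u_\varphi:=(\cos\varphi)u+(\sin\varphi)e$. Given $q\in\mathbb R^n$, $\delta>0$ and $\varphi\in(0,\pi/2)$, define
$$q_4:=q,\qquad q_3:=q_4+\delta u_\varphi,\qquad q_2:=q_3+\delta u,\qquad q_1:=q_2+\delta u.$$

**Proposition 3.1** *Let $D,E$ be nonempty bounded sets with $q_1\notin\overline D$ and $q_4\notin\overline E$, and let $\eta>0$. There is $L>0$ with the following property. For every $F:D\to E$ there exist mappings $X_0=\operatorname{Id},X_1,\dots,X_4,X_5=F$ on $D$ and convex $L$-Lipschitz functions $f_1,\dots,f_5$ such that:*

(i) *$\|X_i(x)-q_i\|\le\eta$ for $1\le i\le4$;*

(ii) *$X_{i-1}(x)=X_{i-1}(x')$ implies $X_i(x)=X_i(x')$;*

(iii) *$f_i$ steers $X_{i-1}(x)$ to $X_i(x)$, and $f_i(X_{i-1}(x))\ge1$;*

(iv) *$\operatorname{lev}_0f_i=\bigcap_{x\in D}H(X_{i-1}(x),X_i(x))$.*

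*Proof.* Assume $q=0$. Let $\varepsilon\in(0,1)$ be small and put $\varepsilon':=\delta\varepsilon^2/32$. Apply Lemma 2.3 to $(D-q_1,\varepsilon)$ to obtain $P,\alpha,\beta$, which we regard as functions of $x\in D$. Apply it to $(E,\varepsilon')$ to obtain $Q,\theta,\tilde\alpha,\tilde\beta$. With $y:=F(x)$, define
$$\nu(x):=u_{\varphi+\varepsilon\theta(y)},\qquad\rho(x):=\frac{\delta\sin\varphi+\langle P(x)-Q(y),e\rangle}{\sin(\varphi+\varepsilon\theta(y))},$$
and
$$X_1:=q_1+P(x),\qquad X_2:=q_2+\langle P(x),e\rangle e,\qquad X_3:=Q(y)+\rho(x)\nu(x),\qquad X_4:=Q(y).$$
As $\varepsilon\to0$, we have $\rho\to\delta$ and $X_i\to q_i$, uniformly in $x$ and $F$. Fix $\varepsilon$ so that (i) holds, $\rho\ge\delta/2$, and all five step lengths are bounded away from zero. By construction,
$$X_1(x)-X_2(x)\perp e,\qquad X_2(x)-X_3(x)\perp e,\qquad X_2(x)-X_2(x')\in\mathbb Re.\tag{5}$$
For each $i$ we verify (ii), and (3) for $(a_x,b_x)=(X_{i-1}(x),X_i(x))$. Write $y':=F(x')$.

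*Step 1.* Take $c_x:=\exp(-\beta(x))$. By Cauchy–Schwarz and Lemma 2.3(iii),
$$\ell_{x'}(a_x)\le c_{x'}\|x-q_1-P(x')\|\le\exp\alpha(x)=\ell_x(a_x).$$
Here (ii) is trivial.

*Step 2.* Take $c_x:=1$. By (5), replacing $b_{x'}$ by $b_x$ in the second argument of the inner product does not change $\ell_{x'}$. Hence $\ell_{x'}(a_x)\le\|a_x-b_x\|=\ell_x(a_x)$. Clearly $X_1$ determines $X_2$.

*Step 3.* Take $c_x:=1/\|a_x-b_x\|$. By (5), $\ell_{x'}(a_x)=\ell_{x'}(a_{x'})=1$ for all $x,x'$. Property (ii) holds because $X_2$ is injective.

*Step 4.* Take $c_x:=1$ and put $\Delta:=|\theta(y)-\theta(y')|$. We have $\|\nu(x)-\nu(x')\|\ge\varepsilon\Delta/2$ and $\|Q(y)-Q(y')\|\le\varepsilon'\Delta^2$. Thus
$$\ell_{x'}(a_x)=\rho(x)-\tfrac12\rho(x)\|\nu(x)-\nu(x')\|^2+\langle\nu(x'),Q(y)-Q(y')\rangle\le\rho(x)-\varepsilon'\Delta^2.$$
Since $\ell_x(a_x)=\rho(x)$, this gives (3). If $a_x=a_{x'}$, it reads $\rho(x')\le\rho(x)-\varepsilon'\Delta^2$. By symmetry $\Delta=0$, so $Q(y)=Q(y')$.

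*Step 5.* Take $c_x:=\exp(-\tilde\alpha(y))$. Then
$$\ell_{x'}(a_x)\le c_{x'}\|Q(y)-y'\|\le\exp\tilde\beta(y)=\ell_x(a_x).$$
Property (ii) holds because $Q$ is injective.

All weights and step lengths lie between positive constants independent of $F$. Multiply the weights by a large constant and apply Lemma 2.1. ■

**Theorem 3.2** *Let $n\ge2$, let $D\subseteq\mathbb R^n$ be nonempty and bounded, and let $F:D\to\mathbb R^n$ be bounded. Then $F$ is the restriction to $D$ of a member of $\mathcal S^5$. The five convex functions can be chosen Lipschitz.*

*Proof.* Put $E:=F(D)$ and choose $q$ with $\langle z-q,u\rangle\ge1$ for all $z\in D\cup E$. Apply Proposition 3.1 with $\delta=1/6$, $\varphi=\pi/4$ and $\eta$ small. Then $\langle X_{i-1}-X_i,u\rangle$ has a positive lower bound for $i\le4$, and a negative upper bound for $i=5$. By (iv), $\operatorname{lev}_0f_i$ contains $-tu$ or $tu$, respectively, for large $t$. By (ii) and (iii), we can select subgradients so that $G_{f_i,s_i}\circ X_{i-1}=X_i$. ■

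## 4 Compositions with a common fixed point

To work on the whole space, we run Proposition 3.1 at infinitely many places at once.

Fix $\kappa>1$. A *grid* is a set $\Lambda=\{\kappa^jz\mid j\in\mathbb Z,\ z\in\Lambda_0\}$, where $\Lambda_0\subseteq\mathbb R^n\setminus\{0\}$ is finite and nonempty. Put
$$\Lambda^r:=\bigcup_{z\in\Lambda}\mathbf B(z,r\|z\|).$$
When these balls are disjoint, $\pi(x)$ denotes the center of the one containing $x$, and $\pi(0):=0$.

### 4.1 Mappings near a grid

**Lemma 4.1** *Let $\Lambda$ be a grid. For every sufficiently small $\gamma>0$ there is $r\in(0,\gamma)$ such that the balls forming $\Lambda^r$ are disjoint and the following holds. Every mapping $\Phi$ on a subset of $\Lambda^r$ with*
$$\Phi(x)\in(1-\gamma)\,\mathbf B\big(\pi(x),r\|\pi(x)\|\big)$$
*is a restriction of a member of $\mathcal S_0^5$.*

*Proof.* Extend $\Phi$ to $\Lambda^r$, preserving the hypothesis. Since $\Lambda$ is finite up to scaling, there is $d\in(0,1)$ such that distinct $z,z'\in\Lambda$ satisfy
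$$\|z'\|\le\|z\|\ \Rightarrow\ \langle z,z'\rangle\le(1-d)\|z\|^2,\qquad\|z'\|<\|z\|\ \Rightarrow\ \|z'\|\le(1-d)\|z\|.\tag{6}$$
Let $\gamma<d/8$. For $z\in\Lambda$ put $u:=z/\|z\|$ and
$$D:=\mathbf B(u,r),\qquad E:=(1-\gamma)D,\qquad q:=(1-\gamma/2)u.$$
Apply Proposition 3.1 to $x\mapsto\Phi(\|z\|x)/\|z\|$, and call the results $X_{i,z}$ and $f_{i,z}$. Choose $\varphi,\delta,r,\eta$ small, in this order and independently of $z$. We can then ensure that all values of the $X_{i,z}$ lie in $\mathbf B(u,2\gamma)$, and that the unit vector in the direction of each $X_{i-1,z}-X_{i,z}$ is within $d/16$ of $u$. Only finitely many $u$ occur, so one $L$ serves for all $z$.

Consider
$$C_z:=\{x\mid\|x\|\le2,\ \langle x,u\rangle\le1-d/2\}\supseteq\mathbf B(0,1/2).$$
If $x\in C_z$, $b\in\mathbf B(u,2\gamma)$ and $\|\nu-u\|\le d/16$, then
$$\langle\nu,x-b\rangle\le-d/2+2\gamma+4\cdot d/16\le0.$$
Hence $f_{i,z}\le0$ on $C_z$. By (6), $\mathbf B(z',2\gamma\|z'\|)\subseteq\|z\|C_z$ whenever $z'\ne z$ and $\|z'\|\le\|z\|$. As $C_z$ misses $\mathbf B(u,2\gamma)$, the balls $\mathbf B(z,2\gamma\|z\|)$ are pairwise disjoint.

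Choose $p>1$ with $2L(1-d)^{p-1}\le1$, and define
$$g_i(x):=\sup_{z\in\Lambda}\|z\|^pf_{i,z}(x/\|z\|).$$
The term indexed by $z$ is at most $L\|z\|^{p-1}\|x\|$, and it is nonpositive when $\|z\|\ge2\|x\|$. So $g_i$ is finite and convex, and $g_i(0)\le0$.

Now evaluate the terms at $a=\|z\|X_{i-1,z}(x)$.

* The term indexed by $z$ is at least $\|z\|^p$.
* Terms with $z'\ne z$ and $\|z'\|\ge\|z\|$ are nonpositive.
* Terms with $\|z'\|<\|z\|$ are at most $2L(1-d)^{p-1}\|z\|^p\le\|z\|^p$.

Thus the supremum is attained at $z$, and $g_i$ steers $a$ to $\|z\|X_{i,z}(x)$. By disjointness and Proposition 3.1(ii), these prescriptions are compatible with a single selection of $\partial g_i$. ■

Next we move small balls over long distances. A *configuration* is a list $(x_1,\dots,x_N)$ of nonzero points with $x_a\ne\kappa^jx_b$ for all $a\ne b$ and $j\in\mathbb Z$. Configurations form a dense open set. A *transport* of a configuration is a finite composition $T$ of members of $\mathcal S_0$ that satisfies $T(\kappa x)=\kappa T(x)$ and is a translation near each $x_a$.

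**Lemma 4.2** *Let $(x_a)$ be a configuration, and let $0<\|y_a\|<\|x_a\|$ for all $a$. There are transports $T$ for which $(Tx_a)$ is arbitrarily close to $(y_a)$.*

*Proof.* Call a list *reachable* from $(x_a)$ if it has the stated approximation property. Limits of reachable lists are reachable. Reachability is also transitive: choose the second transport first, and then make the first one land in the neighborhoods on which the second is a translation.

*An elementary move.* Let $\|v\|=1$, and suppose that all $t_a:=\langle x_a,v\rangle$ are nonzero. Let $0<\tau<t_1$, and suppose that
$$\kappa^jt_a\notin[t_1-\tau,t_1]\qquad\text{for all }(a,j)\ne(1,0).\tag{7}$$
We claim that $(x_1-\tau v,x_2,\dots,x_N)$ is reachable. Set
$$h(\kappa^jt_1):=\kappa^j(t_1-\tau),\qquad h(\kappa^jt_a):=(1-\eta)\kappa^jt_a\quad(a\ge2).$$
For small $\eta>0$, (7) makes $h$ well defined and strictly increasing on this discrete subset of $\mathbb R\setminus\{0\}$. Extend it with slope $1$ on small intervals around these points and affinely in between, keeping $h(\kappa t)=\kappa h(t)$. Put $h(0):=0$. Then $h$ is continuous and increasing, with $0<h(t)/t<1$ for $t\neq0$. Lemma 2.2 gives a transport, and letting $\eta\to0$ proves the claim.

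*Moving one point.* Let $Z:=\{\kappa^jx_a\mid j\in\mathbb Z,\ a\ge2\}$, and assume $y_1\notin Z$. Since $n\ge2$, there is a $C^1$ path $\zeta$ from $x_1$ to $y_1$ that avoids $Z$ and satisfies $\langle\zeta,\zeta'\rangle<0$. Indeed, let the norm decrease linearly. The direction then only has to avoid finitely many points of the sphere at finitely many times.

Fix $z=\zeta(t_0)$. Call a unit vector $v$ *good* if $\langle z,v\rangle>0$ and $\langle z',v\rangle\notin\{0,\langle z,v\rangle\}$ for all $z'\in Z$. The second condition excludes only countably many hyperplanes. Hence there is a basis $v_1,\dots,v_n$ of good vectors whose positive cone contains $-\zeta'(t_0)$ in its interior.

For each $k$, the number $\langle z,v_k\rangle$ lies outside the closed set $\langle Z,v_k\rangle\cup\{0\}$. So (7) holds for every move in a direction $-v_k$ within a small ball around $z$. For $t<t'$ near $t_0$, the vector $\zeta(t)-\zeta(t')$ is a small positive combination of the $v_k$. Thus $n$ elementary moves lead from $\zeta(t)$ to $\zeta(t')$. By compactness and transitivity, $(y_1,x_2,\dots,x_N)$ is reachable.

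Finally, perturb $(y_a)$ so that every $(y_1,\dots,y_a,x_{a+1},\dots,x_N)$ is a configuration, and move the points one after another. ■

**Proposition 4.3** *For every grid $\Lambda$ and every sufficiently small $r>0$, the following holds. Given $b\in(0,1/\kappa)$, there is $m$ such that every mapping $\Phi$ from a subset of $\Lambda^r$ to $\Lambda^r$ with*
$$b\|\pi(x)\|\le\|\pi(\Phi x)\|\le\kappa^{-1}\|\pi(x)\|$$
*is a restriction of a member of $\mathcal S_0^m$.*

It will be essential that $r$ does not depend on $b$.

*Proof.* Take $\gamma,r$ from Lemma 4.1 with $(1-\gamma)^2>1/\kappa$. It suffices to treat this $r$. Each pair $(z,z')\in\Lambda^2$ with $b\le\|z'\|/\|z\|\le1/\kappa$ is uniquely of the form $\kappa^j(z_a,z_a')$, for a suitable finite list of representatives $(z_a,z'_a)$.

We have $\|z_a'\|/(1-\gamma)<(1-\gamma)\|z_a\|$. Choose a configuration $(x_a)$ near $((1-\gamma)z_a)$. By Lemma 4.2, some transport $T$ takes it to a configuration near $(z_a'/(1-\gamma))$. For sufficiently small balls $U_a$ around $x_a$,
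$$U_a\subseteq(1-\gamma)\mathbf B(z_a,r\|z_a\|),\qquad T(U_a)\subseteq(1-\gamma)^{-1}\mathbf B(z_a',r\|z_a'\|).$$
Moreover, the sets $\kappa^jU_a$ are disjoint and $T$ is injective on their union. None of this depends on $\Phi$.

Let $\Phi_1$ be any injection that sends $x$ into $\kappa^jU_a$ when $(\pi(x),\pi(\Phi x))=\kappa^j(z_a,z_a')$. Put $\Phi_2:=\Phi\circ(T\Phi_1)^{-1}$. Lemma 4.1 applies to $\Phi_1$, and to $\Phi_2$ after conjugation by a dilation. Since $\Phi=\Phi_2T\Phi_1$, the proof is complete. ■

### 4.2 Gathering the whole space near a grid

**Lemma 4.4** *There is a grid $\Lambda$ such that, for every small $r>0$, there are $A,A^-\in\mathcal S_0^{2n}$ satisfying, for all $x\ne0$,*
$$Ax\in\Lambda^r,\qquad\kappa^{-4}\|x\|\le\|\pi(Ax)\|\le\|x\|,\qquad A^-(\kappa^6Ax)=x.$$
*In particular, $A$ is injective.*

*Proof.* For $0<\eta<\kappa-1$, let $h_\eta$ be the odd, strictly increasing function that maps each $[\kappa^j,\kappa^{j+1})$ affinely onto $[\kappa^{j-1},(1+\eta)\kappa^{j-1})$. Let $k_\eta$ be the odd function with
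$$k_\eta(t):=\sup\{t'>0\mid\kappa^3h_\eta(t')\le t\}\qquad(t>0).$$
Both functions are nondecreasing and commute with multiplication by $\kappa$. The ratios $h_\eta(t)/t$ and $k_\eta(t)/t$ lie in $[\kappa^{-2},\kappa^{-1}]$, and $k_\eta(\kappa^3h_\eta(t))=t$.

For an orthonormal basis $V$, let $H_{V,\eta}$ and $K_{V,\eta}$ apply $h_\eta$ and $k_\eta$ to every $V$-coordinate. Both belong to $\mathcal S_0^n$ by Lemma 2.2. Let $Z_V$ be the set of nonzero vectors whose $V$-coordinates are all $0$ or of the form $\pm\kappa^j$. For $x\ne0$ there is $z\in Z_V$ with
$$\|H_{V,\eta}x-z\|\le\eta\|z\|,\qquad\kappa^{-2}|\langle x,v\rangle|\le|\langle z,v\rangle|\le|\langle x,v\rangle|\quad(v\in V).\tag{8}$$

Let $W$ be the standard basis. The set of directions of points of $Z_W$ is countable and compact. By countability, there is an orthonormal basis $V$ none of whose vectors is orthogonal to one of these directions. By compactness, there is $\mu>0$ with $|\langle z,v\rangle|\ge3\mu\|z\|$ for all $z\in Z_W$ and $v\in V$.

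Fix $0<\eta_0<\min\{\mu,1,\kappa-1\}$. By (8), every $x'$ in the range of $H_{W,\eta_0}$ satisfies $|\langle x',v\rangle|\ge\mu\|x'\|$ for all $v\in V$. The set
$$\Lambda:=\{z\in Z_V\mid|\langle z,v\rangle|\ge\kappa^{-2}\mu\|z\|\text{ for all }v\in V\}$$
is finite up to scaling by powers of $\kappa$. For $0<\eta<\min\{r,\kappa-1\}$, put
$$A:=H_{V,\eta}H_{W,\eta_0},\qquad A^-:=K_{W,\eta_0}K_{V,\eta}.$$
The first two assertions follow from (8). The third follows from $k_\eta(\kappa^3h_\eta(t))=t$ and commutation with $\kappa$. ■

### 4.3 The factorization theorem

**Theorem 4.5** *Let $n\ge2$ and $0<c<1$. There is $m=m(n,c)$ such that every $F:\mathbb R^n\to\mathbb R^n$ satisfying $\|Fx\|\le c\|x\|$ for all $x$ belongs to $\mathcal S_0^m$.*

*Proof.* Put $\kappa:=c^{-1/13}$ and fix orthonormal vectors $v,w$. Enlarge the grid of Lemma 4.4 to a grid $\Lambda$ containing $v$, $-v$ and $w$. Take $r<\min\{1,\kappa-1\}$ as in Proposition 4.3, and then take $A,A^-$ from Lemma 4.4.

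Define $\Psi(Ax):=\kappa^6A(Fx)$ for $x\ne0$. Then $\Psi$ maps a subset of $\Lambda^r$ into $\Lambda^r\cup\{0\}$, and
$$\|\pi(\Psi z)\|\le\kappa^{10}c\,\|\pi(z)\|=\kappa^{-3}\|\pi(z)\|.\tag{9}$$
Proposition 4.3 does not apply to $\Psi$, because the ratio of these norms may be arbitrarily small. One projection onto a half-space will remove this difficulty.

Fix an injection $\iota:\mathbb R^n\to[0,r]$. For $y\in\Lambda^r$, let $j$ be the integer with $\kappa\|\pi(y)\|\le\kappa^j<\kappa^2\|\pi(y)\|$, and put $\lambda(y):=\kappa^j(1+\iota(y))$. Put $\lambda(0):=0$. Then $\lambda$ is injective.

For $z$ in the domain of $\Psi$, let $i$ be the integer with $\kappa^{-2}\|\pi(z)\|<\kappa^i\le\kappa^{-1}\|\pi(z)\|$. Define
$$\Psi_1(z):=\begin{cases}\kappa^iv+\lambda(\Psi z)\,w&\text{if }\lambda(\Psi z)\le r\kappa^i,\\-\lambda(\Psi z)\,v&\text{otherwise.}\end{cases}$$
For $y\in\Lambda^r$, define $\Psi_2(\lambda(y)w):=y$ and $\Psi_2(-\lambda(y)v):=y$.

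Both mappings satisfy the hypothesis of Proposition 4.3 with $b=r/(2\kappa^2)$. For $\Psi_2$ this follows from the choice of $j$. For $\Psi_1$, the center of the image is $\kappa^iv$ in the first case. In the second case it is $-\kappa^jv$, where $j$ belongs to $y=\Psi z$, and (9) gives
$$r\kappa^i/2<\kappa^j<\kappa^{-1}\|\pi(z)\|.$$
So $\Psi_1$ and $\Psi_2$ extend to $T_1,T_2\in\mathcal S_0^{m_1}$, with $m_1$ independent of $F$.

Let $\Pi\in\mathcal S_0$ be the projector onto $\{x\mid\langle x,v\rangle\le0\}$. Then $\Pi T_1z$ equals $\lambda(\Psi z)w$ or $-\lambda(\Psi z)v$. Hence $T_2\Pi T_1z=\Psi z$. This includes the case $\Psi z=0$, because members of $\mathcal S_0$ fix the origin. Consequently,
$$F=A^-T_2\,\Pi\,T_1A\in\mathcal S_0^{4n+2m_1+1}.\qquad■$$

Every member of $\mathcal S^m$ satisfies $\|Fx\|\le\|x\|+C$ for some $C$, by (1). This condition is almost sufficient as well.

**Corollary 4.6** *Let $n\ge2$ and $0<c<c'<1$. If $\|Fx\|\le c\|x\|+C$ on $\mathbb R^n$ for some $C$, then $F\in\mathcal S^{m(n,c')+1}$.*

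*Proof.* For $R>0$, define a strictly increasing $h$ as follows.

* On $(-\infty,-R-1]$, put $h(t):=t+1$.
* Let $h$ map $(-R-1,2R]$ affinely onto $(R,2R]$.
* On $(2R,\infty)$, put $h(t):=t-\min\{1,(t-2R)/2\}$.

By Lemma 2.2, translated to the fixed point $2R$, the injective mapping $G(x):=(h(x_1),x_2,\dots,x_n)$ belongs to $\mathcal S$. It satisfies $\|Gx\|\ge\max\{R,\|x\|-1\}$. So $\|Fx\|\le c'\|Gx\|$ when $R$ is large. Apply Theorem 4.5 to $F\circ G^{-1}$, extended by zero. ■

The number of factors must blow up as $c\to1$. The proof uses the familiar estimate for turning a vector by successive projections; cf. [11].

**Proposition 4.7** *If $0<c\le1$ and $-c\operatorname{Id}\in\mathcal S^m$, then $2m\ln(1/c)\ge\pi^2$. In particular, $-\operatorname{Id}$ belongs to no $\mathcal S^m$.*

*Proof.* Follow the point $tu$, where $\|u\|=1$, through the $m$ factors. Divide by $t$, and let $t\to\infty$ along a subsequence. By (1), we obtain vectors $a_0=u,\dots,a_m=-cu$ with $\|a_k\|^2\le\langle a_{k-1},a_k\rangle$. They are all nonzero, and the angle $\theta_k$ between $a_{k-1}$ and $a_k$ satisfies
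$$0<\|a_k\|/\|a_{k-1}\|\le\cos\theta_k\le\exp(-\theta_k^2/2).$$
Since $\sum_k\theta_k\ge\pi$, we get $\ln(1/c)\ge\frac12\sum_k\theta_k^2\ge\pi^2/(2m)$. ■

**Remark 4.8** Theorems 3.2 and 4.5 fail for $n=1$, where every $G\in\mathcal S$ is nondecreasing. Indeed, let $x<x'$ lie to the right of $\operatorname{lev}_0f$. The tangent at $x'$ is at least as steep as the tangent at $x$, and is no higher at $x$. So its zero $Gx'$ is at least $Gx$. The left side is symmetric, and by (1) no point crosses $\operatorname{lev}_0f$.

## 5 Four factors do not suffice in $\mathbb R^2$

The selections offer freedom only at points of nondifferentiability. We show that an injective composition cannot use this freedom at a typical point before its third step, and that two further steps are too few.

A function is *d.c.* if it is a difference of convex functions. A *d.c. curve* is, in suitable orthonormal coordinates, the graph of a d.c. function $\mathbb R\to\mathbb R$. A function is *semiconvex* if it is locally the sum of a convex and a smooth function. A supremum of functions that are locally uniformly bounded in $C^2$ is semiconvex.

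**Fact 5.1** (Alexandrov, Mignot; see [2] and [8, Chapter 6]) *Let $f$ be convex on an open convex set. Every selection of $\partial f$ is differentiable almost everywhere. The distributional Hessian of $f$ is a positive semidefinite measure. At almost every point, $f$ has a second-order Taylor expansion whose Hessian is the density of the absolutely continuous part of this measure.*

Consequently, a semiconvex function on an open convex set is convex if its pointwise Hessian is positive semidefinite almost everywhere.

**Fact 5.2** (Zajíček [15]) *The points at which a convex function on $\mathbb R^2$ is not differentiable are covered by countably many d.c. curves.*

**Fact 5.3** (Hartman [10]) *A composition of locally d.c. mappings between open subsets of Euclidean spaces is locally d.c.*

In this section, $f$ and the $f_i$ are convex functions on $\mathbb R^2$ with nonempty $0$-level sets, and $G=G_{f,s}$.

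**Lemma 5.4** *Suppose that $G'=0$ almost everywhere near $\bar x$, where $f(\bar x)>0$. For small $r>0$, the disc $B:=\mathbf B(\bar x,r)$ has the following property. If $f$ is differentiable at $x\in B$ and $p:=Gx$, then $\|p-\bar x\|\ge3r$, and $x$ minimizes $f(z)/\|z-p\|$ over $z\in B$.*

*Proof.* Take $r$ so small that on $\mathbf B(\bar x,2r)$ we have $f>0$, $\|z-Gz\|\ge4r$, and $G'=0$ almost everywhere. This gives $\|p-\bar x\|\ge3r$. The set $W:=J(\operatorname{int}\mathbf B(\bar x,2r)-p)$ is then an open disc. On $W$, define
$$g(w):=\|w\|\,f(p+Jw)=\frac{f(z)}{\|z-p\|},\qquad z=p+Jw.$$
Writing $f$ as a supremum of affine functions shows that $g$ is semiconvex.

Let $G'(z_1)=0$ and $q:=Gz_1$. By (2), for almost every $z$ near $z_1$,
$$\nabla\ln f(z)=J(z-q)+o(\|z-z_1\|).$$
Integration gives $f(z)=C\|z-q\|+o(\|z-z_1\|^2)$ for some $C>0$. So at $J(z_1-p)$, the function $g$ agrees to second order with
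$$C\|w\|\,\|p-q+Jw\|=\begin{cases}C\|p-q\|\,\|w+J(p-q)\|&\text{if }q\ne p,\\C&\text{if }q=p.\end{cases}$$
This is a convex function of $w$. By Fact 5.1, $g$ is convex on $W$. Finally, (2) shows that $\nabla g$ vanishes at $J(x-p)$, which is therefore a minimizer. ■

**Proposition 5.5** *Let $G$ be injective on an open set $U$, and let $\Sigma$ be a d.c. curve. Then*
$$\{x\in U\mid f\text{ is differentiable at }x\text{ and }Gx\in\Sigma\}$$
*is nowhere dense.*

*Proof.* Suppose not. After shrinking $U$, the set is dense in $U$. Since $G=\operatorname{Id}$ on $\operatorname{lev}_0f$ and $\Sigma$ is nowhere dense, we may also assume that $f>0$ on $U$.

Let $\Omega$ be the set of points of $U$ at which $f$ is differentiable. It is a Borel set of full measure, and $G$ is continuous at each of its points. Hence $G(\Omega)\subseteq\Sigma$. Parametrize $\Sigma$ by $\gamma(t)=(t,\chi(t))$, and let $t(x)$ be the first coordinate of $Gx$. On $\Omega$ we have $G=\gamma\circ t$, so $t$ is injective there.

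By Fact 5.1, $t$ is differentiable almost everywhere. So, up to a null set, $\Omega$ is a countable union of compact sets $K$ on which $t$ is Lipschitz. The coarea formula [8, Section 3.4] and injectivity give
$$\int_K\|\nabla t\|=\int_{\mathbb R}\mathcal H^1\big(K\cap t^{-1}(a)\big)\,da=0.$$
As $\gamma$ is locally Lipschitz and $\Omega$ is dense in $U$, it follows that $G'=0$ almost everywhere in $U$.

Fix $\bar x\in\Omega$ and take $B\subseteq U$ from Lemma 5.4. The function
$$\psi(p):=\max_{z\in B}\big(\ln\|z-p\|-\ln f(z)\big)$$
is semiconvex outside $B$. By Fact 5.3, $\Psi:=\psi\circ\gamma$ is d.c. near $t(\bar x)$. So there are a bounded open interval $I\ni t(\bar x)$ and a countable set $N$ such that $\chi'$ and $\Psi'$ exist and have bounded variation on $I\setminus N$. Put
$$\Omega':=\{x\in\Omega\cap B\mid t(x)\in I\setminus N\}.$$
This Borel set has positive measure, because $t$ is continuous at $\bar x$ and injective on $\Omega$.

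Let $x\in\Omega'$. By Lemma 5.4, the function $a\mapsto\Psi(a)-\ln\|x-\gamma(a)\|$ has a local minimum at $t=t(x)$. Hence $\Psi'(t)=\langle w,\gamma'(t)\rangle$, where $w:=J(\gamma(t)-x)$. If $\sigma=\sigma(x)$ is the second coordinate of $w$, this says
$$x=\gamma(t)-J\big(\Psi'(t)-\chi'(t)\sigma,\ \sigma\big).\tag{10}$$
Let $\tau(t)$ be the sum of $t$ and the variations of $\chi'$ and $\Psi'$ on $I\setminus N$ up to $t$. Then $\tau$ is strictly increasing. Since $\|w\|$ is bounded above and away from zero, (10) shows that $\Omega'$ is a Lipschitz image of
$$\Theta:=\{(\tau(t(x)),\sigma(x))\mid x\in\Omega'\}.$$
The set $\Theta$ is analytic, hence measurable, and it meets each vertical line at most once. By Fubini's theorem it is null. So $\Omega'$ is null, a contradiction. ■

**Lemma 5.6** *Given $f_3$ and $f_4$, there is a countable set $Z$ such that $\mathcal G_{f_4}\big(\mathcal G_{f_3}(z)\setminus Z\big)$ is Lebesgue null for every $z\notin Z$.*

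*Proof.* Minty's mapping $w\mapsto(\operatorname{prox}_{f_4}w,\ w-\operatorname{prox}_{f_4}w)$ is a Lipschitz parametrization of the graph of $\partial f_4$. Thus the graph of $\mathcal G_{f_4}$ is a countable union of sets $(a_j,b_j)(K_j)$, where $K_j\subseteq\mathbb R^2$ is compact and $a_j,b_j$ are Lipschitz. Writing $|\cdot|$ for area, define a finite Borel measure by
$$\mu(M):=\sum_j2^{-j}\,\frac{|K_j\cap a_j^{-1}(M)|}{1+|K_j|}.$$
If $\mu(M)=0$, then $\mathcal G_{f_4}(M)=\bigcup_jb_j(K_j\cap a_j^{-1}(M))$ is null.

Let $Z_0$ be the countable set of atoms of $\mu$. Call a circle or line $\Gamma$ *heavy* if $\mu(\Gamma\setminus Z_0)>0$. Distinct circles or lines share at most two points, so only countably many are heavy. Let $Z$ consist of:

* the points of $Z_0$;
* the points at which $\partial f_3$ has nonempty interior;
* for each heavy $\Gamma$, the points at which $f_3|_\Gamma$ is not differentiable.

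The second set is countable, since these interiors are pairwise disjoint. The third is countable, since $f_3|_\Gamma$ is a semiconvex function of arc length.

Let $z\notin Z$. It suffices to show that $\mu(\mathcal G_{f_3}(z)\setminus Z)=0$. This is clear if $\mathcal G_{f_3}(z)$ is a singleton. Otherwise $f_3(z)>0$ and $\partial f_3(z)$ is a nondegenerate segment. Then
$$\mathcal G_{f_3}(z)=z-f_3(z)\,J(\partial f_3(z))$$
lies on a circle or line $\Gamma$ through $z$ whose tangent at $z$ is parallel to that segment. So $f_3|_\Gamma$ is not differentiable at $z$. As $z\notin Z$, the curve $\Gamma$ is not heavy. ■

A standard transfinite diagonalization now completes the argument.

**Theorem 5.7** *There is a permutation of the closed unit disc $\mathbf B\subseteq\mathbb R^2$ that is not the restriction of a member of $\mathcal S^4$.*

*Proof.* Let $\mathcal Q$ be the set of quadruples $Q=(f_1,\dots,f_4)$ for which some selections make $G_4G_3G_2G_1$ injective on $\mathbf B$. It is nonempty and has at most the cardinality $\mathfrak c$ of the continuum.

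For $Q\in\mathcal Q$, consider the points $x\in\operatorname{int}\mathbf B$ such that $f_1$ is differentiable at $x$ and $f_2$ is differentiable at $G_1x$. They form a residual subset of $\mathbf B$, by Fact 5.2 and Proposition 5.5. On this set, $z_Q(x):=G_2G_1x$ is independent of the selections and injective.

Let $Z_Q$ be the set from Lemma 5.6, and discard the countably many $x$ with $z_Q(x)\in Z_Q$. The remaining set $X_Q$ has cardinality $\mathfrak c$. For $x\in X_Q$, the set
$$Y_Q(x):=\mathcal G_{f_4}\big(\mathcal G_{f_3}(z_Q(x))\setminus Z_Q\big)$$
is null, so its complement in $\operatorname{int}\mathbf B$ has cardinality $\mathfrak c$.

List $\mathcal Q$ as $(Q_\xi)_{\xi<\mathfrak c}$, with each quadruple occurring $\mathfrak c$ times. Recursively choose pairwise distinct points $x_\xi\in X_{Q_\xi}$ and pairwise distinct points $y_\xi\in\operatorname{int}\mathbf B\setminus Y_{Q_\xi}(x_\xi)$. Both families miss the boundary circle, so their complements in $\mathbf B$ have the same cardinality. Hence $x_\xi\mapsto y_\xi$ extends to a permutation $F$ of $\mathbf B$.

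Suppose that $F=G_4G_3G_2G_1$ on $\mathbf B$. The underlying quadruple $Q$ then belongs to $\mathcal Q$. Whenever $Q_\xi=Q$, the relation $F(x_\xi)\notin Y_Q(x_\xi)$ forces $G_3G_2G_1x_\xi\in Z_Q$. But $G_3G_2G_1$ is injective on $\mathbf B$, so it cannot send uncountably many points into a countable set. ■

**Remark 5.8** The following points are not settled here.

(i) We give no explicit upper bound for $m(n,c)$, and we do not know whether the order $1/(1-c)$ in Proposition 4.7 is attained.

(ii) The optimality of five is proved only for $n=2$, and the example uses the axiom of choice.

(iii) Our convex functions are not smooth in general. This is unavoidable when $F$ is discontinuous, because subgradient projectors in $\mathcal S$ of differentiable functions are continuous. We do not know whether every continuous $F$ in Theorem 4.5 factors through differentiable convex functions.
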